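# A Sharp Limit to the Equivalence of Shrinkage and Compression with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of linear combinations of the predictors needed for consistency, when these are chosen without using the target, is determined in the worst case over a class of stationary factor models. The class has $n$ predictors and $T=\Theta(n^\tau)$ observations. The weakest factor eigenvalue is of order $n^{1-\delta}$ and the largest idiosyncratic eigenvalue of order $n^{1-\alpha}$, with $0<\delta<\alpha\le1$ and $\tau>\delta$. Cumulants of factors and errors up to order $2k$, $k\ge2$, are summable over time, entry by entry. It is proved that principal component regression with the true number of factors is consistent throughout the class if and only if $\tau>\max\{2\delta-(k-2)(\alpha-\delta),\,k\delta/(k-1)\}$. Below this threshold, ridge regression remains consistent in mean square over the sample dates, whereas compression needs a number of indices that grows as an explicit power of $n$. Principal components attain this power. With fewer indices, every compression is asymptotically no better than the zero forecast in some model where ridge is consistent both in and out of sample.

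*Keywords:* High-dimensional time series; Weak factors; Ridge regression; Principal components; Cumulants; Lower bounds

## 1. Introduction

This paper determines how far a large panel of time series can be compressed without losing a forecast that ridge regression recovers. Ridge keeps every direction of the data and shrinks the coefficients. Principal component (PC) regression first replaces the panel by a few indices, computed without reference to the target, and then regresses the target on them.

With strong factors both methods are consistent (Stock and Watson, 2002; De Mol et al., 2008). De Mol, Giannone and Reichlin (2024) extend the comparison to a population spectrum with two clusters. The eigenvalues of the first are at least of order $n^{1-\delta}$, and those of the second at most of order $n^{1-\alpha}$. Their sampling assumption is that each entry of the sample covariances converges at the rate $\sqrt T$, which they motivate by conditions on fourth cumulants. Their bounds for the two estimators contain the term $n^{3\delta/2}/\sqrt T$, and they conclude that compression and shrinkage are equivalent.

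We ask how far the resulting requirement $T\gg n^{3\delta}$ can be relaxed under entrywise conditions, and what happens beyond that point. We consider stationary factor models with $T=\Theta(n^\tau)$, $\tau>\delta$, in which factors and errors have entrywise summable cumulants up to order $2k$. The answer is governed by

$$m_*=\frac{n^{2\delta}}{T}\Big(n^{\delta-\alpha}+\frac{n^\delta}{T}\Big)^{k-2}. \tag{1}$$

This number tends to zero exactly when $\tau$ exceeds

$$\tau_k=\max\Big\{2\delta-(k-2)(\alpha-\delta),\ \frac{k\delta}{k-1}\Big\}. \tag{2}$$

Our first result is that PC regression with the true number of factors is consistent in all these models if and only if $\tau>\tau_k$. This holds both in sample and at the forecast origin. With fourth cumulants the threshold is $2\delta$. Each increase of $k$ lowers it by the gap exponent $\alpha-\delta$, until the second term in (2) takes over.

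Our second result concerns the range $\delta<\tau<\tau_k$, which is nonempty for every $k$. There ridge is still consistent in sample, and so is a PC regression that keeps $O_p(m_*)$ components. Every rule that selects $o(m_*)$ indices from the predictors alone fails completely in some model of the class. In the same model ridge is also consistent at the forecast origin. For instance, take $T=n$, bounded idiosyncratic eigenvalues, two factors with eigenvalues of orders $n$ and $n^{1/4}$, and $k=2$. Then about $\sqrt n$ indices are needed.

Two ingredients drive these results. One is a Schatten norm bound for sample covariance matrices, which uses no cross-sectional information other than the largest population eigenvalue. The other is a stochastic volatility model that attains this bound. A typical sample from it contains about $m_*$ spurious factors, which cannot be told apart from the true one without the target.

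The closest earlier results restrict the idiosyncratic matrix as a whole. Bai and Ng (2023) assume that its squared spectral norm is $O_p(n+T)$, and estimate the factor space consistently when $\tau>\delta$. Boot and Keijsers (2025) take it to be a two-sided linear transform of an i.i.d. array, and obtain the same sufficient conditions for consistency of PC and ridge forecasts. With serial correlation and $\tau\le1$, their condition reads $\tau>3\delta/2$. Their assumptions and ours are not nested, but when cumulants of all orders are summable our result for the PC forecast needs only $\tau>\delta$. They also observe in simulations that the best number of components can far exceed the number of factors. Liao et al. (2026) give conditions under which a fixed upper bound on the number of factors is enough.

That PC regression with a suitable eigenvalue threshold can match ridge is known for fixed designs (Dhillon et al., 2013) and for independent observations (Kim et al., 2026). Bing et al. (2021) study adaptive PC regression in factor models with independent observations. Our question is how many components this takes under dependence, and whether other indices could do with fewer. The failure that we find differs from that in Onatski (2012), because our population eigenvalue ratio diverges. It also differs from the spurious factors of Onatski and Wang (2021), because the predictors in our examples are stationary and serially uncorrelated.

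*Notations*

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|A\|_j=(\operatorname{tr}|A|^j)^{1/j}$ for the Schatten norms, where $|A|=(A'A)^{1/2}$. Thus $\|A\|_2$ is the Frobenius norm. The order on symmetric matrices is $\preceq$. The letter $C$ denotes constants independent of $n$ and $T$, and $\Theta(\cdot)$ denotes an exact order of magnitude. As usual with weak factors, the law of the process may depend on $n$. Limits are taken along sequences of models for which the constants in the assumptions are fixed.

## 2. General Setting

Fix the horizon $h\ge1$, the number of factors $r\ge2$ and an integer $k\ge2$. Consider the model

$$X_t=\Lambda F_t+\xi_t,\qquad y_{t+h}=\gamma F_t+v_{t+h}, \tag{3}$$

where $\Lambda$ is a non-random $n\times r$ matrix and $\|\gamma\|=O(1)$.

**Assumption 1.** The process $W_t=(F_t',\xi_t',v_{t+h})'$ is strictly stationary with mean zero. Its three blocks are mutually orthogonal at each date, $E(F_tF_t')=I$, and $\Psi=E(\xi_t\xi_t')$ is invertible. Each predictor has unit variance.

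**Assumption 2.** Let $d$ be the smallest eigenvalue of $\Lambda'\Lambda$ and let $\psi=\|\Psi\|$. For some $0<\delta<\alpha\le1$ and $\tau>\delta$,

$$\|\Lambda'\Lambda\|=\Theta(n),\qquad d=\Theta(n^{1-\delta}),\qquad \psi=\Theta(n^{1-\alpha}),\qquad T=\Theta(n^\tau).$$

**Assumption 3.** The process $W_t$ has moments of order $2k$. There is a constant $M$ such that, for $2\le j\le 2k$ and all coordinates $a_1,\dots,a_j$,

$$\sum_{t_2,\dots,t_j\in\mathbb Z}\big|\operatorname{cum}(W_{a_1,0},W_{a_2,t_2},\dots,W_{a_j,t_j})\big|\le M. \tag{4}$$

Condition (4) is the classical one of Brillinger (2001), and it involves no sum over the cross-section. It implies Assumption 4 of De Mol et al. (2024), by Lemma 1 below. It is stronger than that assumption, in particular because it also covers the latent variables.

Let $X,F,\xi,y,v$ stack the variables in (3) for $t=1,\dots,T$. Write $S_{XX}=X'X/T$, $S_{\xi F}=\xi'F/T$, and so on. If $(\hat d_i,\hat u_i)$ are the eigenpairs of $S_{XX}$ in decreasing order, the estimators of interest are

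$$\hat\beta_\lambda=(S_{XX}+\lambda I)^{-1}S_{Xy},\qquad 
\hat\beta_{PC}=\sum_{i\le r}\frac{\hat u_i\hat u_i'}{\hat d_i}S_{Xy},\qquad 
\hat\beta_{TH}=\sum_{i\le\hat m}\frac{\hat u_i\hat u_i'}{\hat d_i}S_{Xy},$$

where $\hat m=\#\{i:\hat d_i\ge d/2\}$. The thresholded estimator $\hat\beta_{TH}$ uses $d$ as a tuning parameter.

More generally, we call $\hat\beta$ an *$m$-index estimator* if $\hat\beta=A\hat\theta$, where the $n\times m$ matrix $A$ is a measurable function of $X$ alone and $\hat\theta$ is any measurable function of $(X,y)$. Independent randomization is allowed. This covers weighted and sparse principal components, cross-sectional averages and a single random projection.

The point forecast error and its mean square over the sample are

$$e_t(\hat\beta)=X_t'\hat\beta-\gamma F_t,\qquad R(\hat\beta)=\frac1T\sum_{t=1}^Te_t(\hat\beta)^2 .$$

An estimator is *consistent in sample* if $R(\hat\beta)=o_p(1)$, and *consistent at the forecast origin* if $e_{T+h}(\hat\beta)=o_p(1)$. We also put

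$$\rho=\frac{\psi+n/T}{d},\qquad\text{so that}\qquad m_*=\Theta\Big(\frac{n^2}{Td^2}\,\rho^{k-2}\Big). \tag{5}$$

By Assumption 2, $\rho$ tends to zero as a negative power of $n$.

## 3. Perturbation results for the covariance matrices

We begin with a standard consequence of (4).

**Lemma 1.** *Let Assumptions 1 and 3 hold, and let each $Y^{(l)}_t$ be a product of two coordinates of $W_t$. For $2\le j\le k$,*

$$\sum_{t_2,\dots,t_j}\big|\operatorname{cum}(Y_0^{(1)},Y_{t_2}^{(2)},\dots,Y_{t_j}^{(j)})\big|\le C .$$

*In particular, the joint cumulant of any $j$ entries of $S_{WW}$ is at most $CT^{1-j}$ in absolute value.*

**Proof.** Arrange the $2j$ variables in $j$ rows, one for each product. The cumulant of the products is a sum, over the partitions of this table that connect all rows, of the product of the cumulants of the blocks (Brillinger, 2001, Theorem 2.3.2). Partitions with a singleton contribute zero.

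For any other partition, order the blocks so that the first meets row 1 and each later block meets a row already met. Going through the blocks in reverse order, sum over the dates of the rows first met by the current block. At each step one date of that block is held fixed, so (4) bounds the sum by $M$. □

The rows of $\Lambda$ have norm at most one. The case $j=2$ therefore gives

$$\|S_{FF}-I\|=O_p(T^{-1/2}),\qquad \|S_{\xi F}\|+\|S_{Xv}\|=O_p\big(\sqrt{n/T}\big). \tag{6}$$

The next proposition turns entrywise information into spectral information. It rests on the fact that a sample covariance matrix cannot fall below its mean by more than the norm of that mean.

**Proposition 1.** *Let Assumptions 1 and 3 hold and put $\Delta=S_{\xi\xi}-\Psi$. For all $n$ and $T$,*

$$E\operatorname{tr}|\Delta|^k\le C\,\frac{n^2}{T}\Big(\psi+\frac nT\Big)^{k-2}. \tag{7}$$

**Proof.** Put $a_j=E\operatorname{tr}|\Delta|^j$, which is finite for $j\le k$. Lemma 1 gives $a_2\le Cn^2/T$. By induction, it suffices to show that

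$$a_j\le C\big(n^jT^{1-j}+\psi\,a_{j-1}\big),\qquad 3\le j\le k. \tag{8}$$

Since $S_{\xi\xi}\succeq0$, the negative part of $\Delta$ satisfies $0\preceq\Delta_-\preceq\psi I$. As $|\Delta|=\Delta+2\Delta_-$ and $E\Delta=0$, we get

$$E|\Delta|\preceq2\psi I,\qquad a_j\le E\operatorname{tr}\Delta^j+2\psi\,a_{j-1}. \tag{9}$$

For a partition $\pi$ of $\{1,\dots,j\}$, attach an independent copy of $\Delta$ to each block. Let $b_\pi$ be the expected trace of the product of $j$ matrices whose $l$-th factor is the copy attached to the block containing $l$. The formula for cumulants in terms of moments gives

$$\sum_{i_1,\dots,i_j}\operatorname{cum}(\Delta_{i_1i_2},\Delta_{i_2i_3},\dots,\Delta_{i_ji_1})=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;b_\pi .$$

The left side is $O(n^jT^{1-j})$ by Lemma 1, and the one-block partition contributes $E\operatorname{tr}\Delta^j$. Hence

$$E\operatorname{tr}\Delta^j\le Cn^jT^{1-j}+C\max_{|\pi|\ge2}|b_\pi|. \tag{10}$$

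If $j=3$, every partition with $|\pi|\ge2$ has a singleton. Then $b_\pi=0$, and (8) follows.

Let $j\ge4$ and $|\pi|\ge2$. Two adjacent factors of the product, say $A_1$ and $A_2$, are independent. Hölder's inequality, first for Schatten norms and then for expectations, yields

$$|b_\pi|\le\big(E\|A_1A_2\|_{j/2}^{j/2}\big)^{2/j}\,a_j^{1-2/j}.$$

The Araki–Lieb–Thirring inequality states that $\operatorname{tr}[(QPQ)^s]\le\operatorname{tr}(Q^sP^sQ^s)$ for $P,Q\succeq0$ and $s\ge1$ (Araki, 1990). With $s=j/4$, it gives

$$\begin{aligned}\|A_1A_2\|_{j/2}^{j/2}&=\operatorname{tr}\big[(|A_2|A_1^2|A_2|)^{j/4}\big]\le\operatorname{tr}\big(|A_1|^{j/2}|A_2|^{j/2}\big)\\&\le\tfrac12\operatorname{tr}\big(|A_1|^{j-1}|A_2|\big)+\tfrac12\operatorname{tr}\big(|A_1||A_2|^{j-1}\big).\end{aligned}$$

For the last step, expand the trace in the two eigenbases and use $2(xz)^{j/2}\le x^{j-1}z+xz^{j-1}$ for $x,z\ge0$. By independence and (9), the last line has expectation at most $2\psi a_{j-1}$. Combining this with (9) and (10),

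$$a_j\le Cn^jT^{1-j}+2\psi a_{j-1}+C(\psi a_{j-1})^{2/j}a_j^{1-2/j}.$$

Young's inequality bounds the last term by $a_j/2+C\psi a_{j-1}$, which proves (8). □

For $k=2$ this is the bound $n/\sqrt T$ of De Mol et al. (2024, Lemma 3). In general, (7) implies

$$\|S_{\xi\xi}\|=O_p\big(T^{1/k}(\psi+n/T)\big).$$

When $\psi$ is bounded, entrywise conditions thus deliver the spectral norm assumption of Bai and Ng (2023) up to the factor $T^{1/k}$.

**Lemma 2.** *Under Assumptions 1–3, $E(\hat m-r)_+\le Cm_*$ for large $n$.*

**Proof.** The matrix $X-\xi$ has rank at most $r$. By Weyl's inequalities, $\hat d_{r+i}$ is therefore at most $\psi$ plus the $i$-th eigenvalue of $\Delta$. Once $\psi\le d/4$, it follows that $(\hat m-r)_+\le(4/d)^k\operatorname{tr}|\Delta|^k$. Now use (5) and (7). □

## 4. Consistency rates for large $n$ and $T$

Put $B=\Lambda(\Lambda'\Lambda)^{-1}$ and $\Omega=S_{FF}^{-1}(\Lambda'\Lambda)^{-1}$. Since $S_{XF}=\Lambda S_{FF}+S_{\xi F}$, we have

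$$F=XB-\xi B,\qquad B=(S_{XF}-S_{\xi F})\Omega,\qquad E\|B'\xi_t\|^2\le r\psi/d. \tag{11}$$

By (6), $\|\Omega\|\le3/(2d)$ with probability tending to one. The following bounds require no gap in the sample spectrum.

**Proposition 2.** *Under Assumptions 1–3, for any non-random $0<\lambda\le d/2$,*

$$R(\hat\beta_\lambda)=O_p\Big(\frac\psi d+\frac n{T\lambda}+\frac{\lambda^2}{d^2}\Big),\qquad R(\hat\beta_{TH})=O_p(\rho). \tag{12}$$

*Moreover, $\hat m\ge r$ with probability tending to one.*

**Proof.** Let $K=XX'/T$. Both vectors of fitted values have the form $Hy$ with $H=g(K)$. For ridge, $g(x)=x/(x+\lambda)$. For $\hat\beta_{TH}$, $g(x)=1\{x\ge\lambda\}$ with $\lambda=d/2$. In both cases $0\le g(x)\le\min(1,x/\lambda)$ and $x(1-g(x))\le\lambda$. With $Q=I-H$, this gives

$$\|QK\|\le\lambda,\qquad\|QX\|^2\le T\lambda,\qquad\frac{\|Hv\|^2}T\le\frac{\|S_{Xv}\|^2}{\lambda}=O_p\Big(\frac n{T\lambda}\Big).$$

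The error vector is $Hv-QF\gamma'$, so it remains to bound $QF$. By (11),

$$QF=QKF\Omega-QXS_{\xi F}\Omega-Q\xi B .$$

The last two terms are $O_p(\sqrt{T\rho})$, by (6) and (11). For ridge, the first term is $O_p(\sqrt T\lambda/d)$, which proves the first bound.

For $\hat\beta_{TH}$, the matrix $Q$ is a projection commuting with $K$. The first term then has norm at most $\lambda\|\Omega\|\,\|QF\|\le\frac34\|QF\|$, with probability tending to one. Hence $\|QF\|=O_p(\sqrt{T\rho})$, which proves the second bound. It also gives $F'HF/T\to I$ in probability, so that $H$ has rank at least $r$ with probability tending to one. □

Ridge is thus consistent in sample whenever $n/T\ll\lambda\ll d$. The choice $\lambda=n\log T/T$ achieves this with no knowledge of $r$, $k$, $\delta$ or $\alpha$.

We turn to individual dates. For any estimator,

$$e_t(\hat\beta)=F_t'(\Lambda'\hat\beta-\gamma')+\xi_t'\hat\beta,\qquad S_{FF}(\Lambda'\hat\beta-\gamma')=\frac{F'(X\hat\beta-F\gamma')}T-S_{F\xi}\hat\beta .$$

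By (6), if $\|\hat\beta\|=O_p(d^{-1/2})$, then at any non-random date

$$e_t(\hat\beta)=\xi_t'\hat\beta+O_p\big(R(\hat\beta)^{1/2}+\rho^{1/2}\big). \tag{13}$$

For ridge we control the first term under an additional condition, which will hold in all the examples of Section 5.

**Proposition 3.** *Let Assumptions 1–3 hold. Suppose that $\|E(\xi_{T+h}\xi_{T+h}'\mid\mathcal G)\|=O_p(d\log n)$ for some $\sigma$-field $\mathcal G$ with respect to which $(X,y)$ is measurable. Then, for $\lambda=d\rho^{1/3}$,*

$$e_{T+h}(\hat\beta_\lambda)=O_p\big(\rho^{1/6}\sqrt{\log n}\big)=o_p(1).$$

**Proof.** Let $\beta^\circ=B\gamma'$. Then $y=X\beta^\circ-\xi\beta^\circ+v$, and (11) gives

$$\hat\beta_\lambda-\beta^\circ=(S_{XX}+\lambda I)^{-1}\big[S_{Xv}-X'\xi\beta^\circ/T-\lambda(X'F/T-S_{\xi F})\Omega\gamma'\big].$$

Since $\|(S_{XX}+\lambda I)^{-1}X'\|\le\sqrt{T/\lambda}$, we obtain

$$\sqrt d\,\|\hat\beta_\lambda-\beta^\circ\|=O_p\Big(\frac{\sqrt{nd/T}}\lambda+\sqrt{\frac\psi\lambda}+\sqrt{\frac\lambda d}+\sqrt{\frac n{Td}}\Big)=O_p(\rho^{1/6}).$$

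Conditioning on $\mathcal G$ shows that $\xi_{T+h}'(\hat\beta_\lambda-\beta^\circ)=O_p(\rho^{1/6}\sqrt{\log n})$. Moreover $\xi_{T+h}'\beta^\circ=O_p(\rho^{1/2})$ and $\|\beta^\circ\|=O(d^{-1/2})$. The result follows from (12) and (13). □

For PC regression above the threshold, stationarity makes such a condition unnecessary. We slide the estimation window along the series and expand its indicator in a Fourier sum. This costs a logarithm, as in the classical bound for triangular truncation (Kwapień and Pełczyński, 1970).

**Proposition 4.** *Let Assumptions 1–3 hold with $\tau>\tau_k$, and put $\varepsilon_n=\rho+m_*^{1/k}$. Then $R(\hat\beta_{PC})=O_p(\rho)$ and, for any non-random date $1\le t\le T+h$,*

$$e_t(\hat\beta_{PC})=O_p(\varepsilon_n^{1/2})=o_p(1).$$

**Proof.** Here $m_*$ and $\varepsilon_n$ tend to zero as negative powers of $n$. By Lemma 2 and Proposition 2, $\hat m=r$ with probability tending to one. This gives the first claim and $\|\hat\beta_{PC}\|=O_p(d^{-1/2})$. By (13), it remains to bound $\xi_t'\hat\beta_{PC}$.

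*Step 1: sliding the window.* Let the columns of $V$ be a non-random orthonormal basis of the range of $\Lambda$. For $0\le j<T$, define

$$S_j=\frac1T\sum_{s=j+1}^{j+T}\xi_s\xi_s',\qquad G_j=\frac1T\sum_{s=j+1}^{j+T}\xi_sF_s',$$

$$Y_j=\sum_{i\ge0}\Big(\frac2d\Big)^i\Big(\frac{\|\xi_{t+j}'S_j^iV\|}{\sqrt d}+\frac{\|\xi_{t+j}'S_j^iG_j\|}d\Big)\in[0,\infty].$$

We claim that $Y_0=O_p(\varepsilon_n^{1/2})$.

Let $\omega$ range over the $4T$-th roots of unity. For $1\le s\le3T$, discrete Fourier inversion gives $1\{1\le s-j\le T\}=\sum_\omega c_\omega\omega^{s-j}$. Summing the geometric series that defines $c_\omega$ shows that $\ell:=\sum_\omega|c_\omega|=O(\log T)$. Put

$$S(\omega)=\frac1T\sum_{s=1}^{3T}\omega^s\xi_s\xi_s',\qquad G(\omega)=\frac1T\sum_{s=1}^{3T}\omega^s\xi_sF_s',$$

and let $\bar s=\|S(1)\|$ and $\bar g=\sum_\omega|c_\omega|\,\|G(\omega)\|_2$. Then

$$S_j=\sum_\omega c_\omega\omega^{-j}S(\omega),\qquad G_j=\sum_\omega c_\omega\omega^{-j}G(\omega),\qquad\|S(\omega)\|\le\bar s. \tag{14}$$

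Proposition 1, with sample size $3T$, gives $\bar s=O_p(d\varepsilon_n)$. Lemma 1 gives $E\|G(\omega)\|_2^2\le Cn/T$ for every $\omega$, so that $\bar g=O_p(\ell\sqrt{n/T})=o_p(\sqrt d)$.

For $T\ge h$ and any complex matrix $A$, we have $T^{-1}\sum_j\|\xi_{t+j}'A\|^2\le\bar s\|A\|_2^2$. Expand $S_j^iV$ and $S_j^iG_j$ by (14). Each term of the expansion depends on $j$ only through a scalar of modulus one. Minkowski's inequality therefore gives

$$\Big(\frac1T\sum_jY_j^2\Big)^{1/2}\le\sqrt{\bar s}\,\Big(\sqrt{\frac rd}+\frac{\bar g}d\Big)\sum_{i\ge0}\Big(\frac{2\ell\bar s}d\Big)^i=O_p(\varepsilon_n^{1/2}),$$

because $\ell\varepsilon_n\to0$. By stationarity the $Y_j$ have a common law. Hence $P(Y_0>x)\le E\min\{1,\,x^{-2}T^{-1}\sum_jY_j^2\}$, and the claim follows.

*Step 2: expanding the eigenvectors.* With probability tending to one, $\hat d_r\ge d/2>\bar s$ and $\|S_{FF}^{-1}\|\le2$. On this event let $(\hat d,\hat u)$ be one of the first $r$ eigenpairs. The eigenvalue equation reads

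$$\hat d\,\hat u=\Lambda S_{FX}\hat u+S_{\xi X}\hat u=Va+G_0\Lambda'\hat u+S_0\hat u,$$

where $Va=\Lambda S_{FX}\hat u$. The first equality gives $\|a\|\le\hat d+(\bar s\hat d)^{1/2}\le2\hat d$. From $F\Lambda'\hat u=X\hat u-\xi\hat u$ we get $\|\Lambda'\hat u\|\le3\hat d^{1/2}$. Solving for $\hat u$,

$$\hat u=\sum_{i\ge0}\hat d^{-i-1}S_0^i\,(Va+G_0\Lambda'\hat u),\qquad\text{whence}\qquad\hat d^{-1/2}|\xi_t'\hat u|\le CY_0 .$$

The coefficient of $\hat u$ in $\hat\beta_{PC}$ is at most $\|y\|/(T\hat d)^{1/2}$ in absolute value. Thus $|\xi_t'\hat\beta_{PC}|\le CY_0\|y\|/\sqrt T=O_p(\varepsilon_n^{1/2})$. □

## 5. Factor models with many spurious sample factors

Throughout this section $\delta<\tau\le\tau_k$, so that $m_*$ is bounded away from zero. We set $d=n^{1-\delta}$, $\psi_0=n^{1-\alpha}$ and $L=T+h$, and let $n_0$ be the power of two in $(n/2,n]$.

The aim is to let the idiosyncratic variance in about $m_*$ random directions be raised by exactly $d$ during the whole sample, without violating (4). When $\tau\le\alpha$, rare volatility episodes suffice. When $\tau>\alpha$, the idiosyncratic eigenvalues leave room for more episodes, provided that small fluctuations cancel their higher cumulants.

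The cancellation uses the next lemma. Matching Gaussian moments by quadrature is a familiar device in lower bounds; see for example Diakonikolas et al. (2017).

**Lemma 3.** *There are a finitely supported law $\nu_0$ and a constant $c>0$, depending only on $k$, with the following property. For $D\ge1$, let $\nu_D$ be $\nu_0$ translated by $D$. There is a law $\nu$, carried by the supports of $\nu_0$ and $\nu_D$, such that*

$$\nu\ge\tfrac12\nu_0+cD^{-k}\nu_D,$$

*and both $\nu$ and $\nu_0$ have the first $k$ moments of $N(0,1)$.*

**Proof.** Let $\nu_0$ be the Gauss–Hermite quadrature of $N(0,1)$, with nodes $x_0,\dots,x_k$ and positive weights $w_0,\dots,w_k$. Let $P_0,\dots,P_k$ be the Lagrange polynomials of the nodes, so that $|\int P_i\,d\nu_D|\le CD^k$. Define $\nu$ as $cD^{-k}\nu_D$ plus the masses $w_i-cD^{-k}\int P_i\,d\nu_D$ at the nodes $x_i$. For small $c$ these masses are at least $w_i/2$. Since $\int P_i\,d\nu=w_i$ for all $i$, the measures $\nu$ and $\nu_0$ agree on all polynomials of degree at most $k$. □

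**Lemma 4.** *For large $n$ there exist an integer $p\le n_0-r$ and a number $q\in(0,1)$, with $p\to\infty$ and $pq=\Theta(m_*)$, a random variable $U$, and two laws $\mathbb P_U$ and $\tilde{\mathbb P}_U$ on uniformly bounded nonnegative sequences, with the following properties. Fix $J\le p$. Given $U$, draw independent sequences $(\sigma_{lt})_{t\in\mathbb Z}$, $l\le p$, from $\tilde{\mathbb P}_U$ if $l=J$ and from $\mathbb P_U$ otherwise. Then:*

*(i) the vector process $(\sigma_{lt})_{l\le p}$ is stationary and ergodic, with $E\sigma_{lt}=O(\psi_0)$, $\sum_lE\sigma_{lt}=o(n)$ and $\max_l\sigma_{lt}=O_p(d\log n)$;*

*(ii) for $2\le j\le k$,*

$$\sum_{l_1,\dots,l_j}\ \sum_{t_2,\dots,t_j}\big|\operatorname{cum}(\sigma_{l_1,0},\sigma_{l_2,t_2},\dots,\sigma_{l_j,t_j})\big|=O(n^j);$$

*(iii) on the dates $1,\dots,L$, the law $\mathbb P_U$ is at least $q$ times the law of $(d+\tilde\sigma_t)$, where $(\tilde\sigma_t)\sim\tilde{\mathbb P}_U$.*

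**Proof.** *Case $\tau\le\alpha$.* Here $m_*=\Theta(n^kd^{-k}T^{1-k})$. Take $U$ constant, $p=n_0-r$ and $\tilde\sigma_t=0$. Let $\mathbb P_U$ be the law of

$$\sigma_t=d\sum_{s=t-2L+1}^tI_s,$$

where the $I_s$ are i.i.d. Bernoulli variables with mean $\theta=m_*/(pL)$. We have

$$pE\sigma_t=2dm_*=\Theta\big(n\,(n/(dT))^{k-1}\big)=o(n).$$

Hence $E\sigma_t\to0$ and $L\theta\to0$. Also $Ee^{\sigma_t/d}=O(1)$, so a union bound controls the maximum. The process is a finite moving average, and (i) follows.

Mixed cumulants of different sequences vanish, and the cumulants of $I_s$ are $O(\theta)$. The sum in (ii) is therefore at most

$$Cp\,d^jL^j\theta=O\big(n^j(n/(dT))^{k-j}\big)=O(n^j).$$

The dates $1,\dots,L$ involve $3L-1$ of the variables $I_s$. The $L+1$ variables with $1-L\le s\le1$ enter at all these dates. So $\sigma_1=\dots=\sigma_L=d$ with probability at least $q=(L+1)\theta(1-\theta)^{3L-2}\sim m_*/p$. This proves (iii).

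*Case $\tau>\alpha$.* Take $p=\lceil n^2/(T\psi_0^2)\rceil$ and $D=d/\psi_0$. Since $\alpha<\tau\le\tau_k\le2\delta<2\alpha$, we have $p\to\infty$ and $p\psi_0=o(n)$. Moreover $m_*=\Theta(pD^{-k})$.

Let $\phi$ be the continuous function equal to 1 on $[0,3]$, zero outside $[-1,4]$, and linear on the two remaining intervals. Let $c_0=1$ and $c_i(u)=\sqrt2\cos(\pi iu)$, $i\ge1$, be the cosine basis of $L^2[0,1]$, and put

$$\phi_i(x)=\int_0^1\phi(x-u)\,c_i(u)\,du .$$

These functions vanish outside $(-1,5)$. We have $0\le\phi_0\le1$, with $\phi_0=1$ on $[1,3]$. For $i\ge1$, integrating by parts and using that $\phi'$ is piecewise constant gives $|\phi_i|\le Ci^{-2}$.

Let $U$ be uniform on $\{0,\dots,L-1\}$. Take independent variables $Z_{bi}$, with $Z_{b0}\sim\nu$ and $Z_{bi}\sim\nu_0$ for $i\ge1$, and set

$$g_t=\sum_{b\in\mathbb Z}\ \sum_{i\ge0}\phi_i\Big(\frac{t+U}L-b\Big)Z_{bi}.$$

Define $\tilde g_t$ in the same way, with all $Z_{bi}\sim\nu_0$. The series converge absolutely. As $\phi_0\ge0$, both processes take values in $[-C_0,C_0D]$ for a constant $C_0$ depending only on $k$. Let $\mathbb P_U$ and $\tilde{\mathbb P}_U$ be the conditional laws of

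$$\sigma_t=\psi_0(C_0+g_t),\qquad\tilde\sigma_t=\psi_0(C_0+\tilde g_t).$$

A time shift permutes the $L$ conditional laws of the vector process cyclically, which gives stationarity. Under each of them the process is finitely dependent and invariant under a shift by $L$. A shift-invariant event thus has conditional probability zero or one, and the value is the same for all $U$. This gives ergodicity. The rest of (i) follows from $E\sigma_{lt}=C_0\psi_0$ and $\sigma_{lt}\le2C_0d$.

By Parseval's identity, both $g$ and $\tilde g$ have conditional covariance

$$\Gamma(t-s)=\int_{\mathbb R}\phi(u)\,\phi\Big(u+\frac{t-s}L\Big)\,du,$$

which does not depend on $U$. By Lemma 3, all joint moments of order at most $k$ of the $p$ sequences are those of independent Gaussian processes with mean $C_0\psi_0$ and covariance $\psi_0^2\Gamma$. This holds given $U$, and hence unconditionally. The sum in (ii) therefore vanishes for $3\le j\le k$. For $j=2$ it equals $p\psi_0^2\sum_t\Gamma(t)=O(p\psi_0^2L)=O(n^2)$.

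Finally, for $1\le t\le L$ we have $0<(t+U)/L<2$. Only the seven values $b=-4,\dots,2$ contribute, and the coefficient of $Z_{-1,0}$ equals 1 at all these dates. Use $\nu\ge cD^{-k}\nu_D$ for $Z_{-1,0}$, and $\nu\ge\nu_0/2$ for the other six variables $Z_{b0}$. Since $\psi_0D=d$, this gives (iii) with $q=2^{-6}cD^{-k}$. □

We can now define the models. Let $u_1,\dots,u_{n_0}$ be the normalized columns of a Hadamard matrix of order $n_0$, extended by zeros to $\mathbb R^n$. They are orthonormal, and their first $n_0$ entries are $\pm n_0^{-1/2}$. For $J\le p$, take the volatilities of Lemma 4 and let model $\mathcal M_J$ be

$$\begin{aligned}
X_t&=\sqrt d\,u_JF_{1t}+\sqrt{\frac{n_0}{2r}}\sum_{a=2}^ru_{p+a}F_{at}+\xi_t,\qquad y_{t+h}=F_{1t}+v_{t+h},\\
\xi_t&=\sum_{l=1}^pu_l\sqrt{\sigma_{lt}}\,\eta_{lt}+\sqrt{\psi_0}\,u_{p+1}\eta_{p+1,t}+\epsilon_t .
\end{aligned} \tag{15}$$

The variables $F_{at},\eta_{lt},v_t,\epsilon_{it}$ are centered Gaussian, mutually independent and independent of the volatilities. All have unit variance except the $\epsilon_{it}$, whose variances are chosen to standardize the predictors. By Lemma 4(i), for large $n$ these variances take a common value in $[1/2,1]$ for $i\le n_0$ and equal 1 otherwise. They do not depend on $J$.

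**Proposition 5.** *The models $\mathcal M_J$ are ergodic and satisfy Assumptions 1–3 and the condition of Proposition 3, uniformly in $J$.*

**Proof.** Ergodicity holds because the model combines an ergodic process with an independent i.i.d. sequence. Assumption 1 holds by construction. The eigenvalues of $\Lambda'\Lambda$ are $d$ and $n_0/(2r)$. The $u_l$ are eigenvectors of $\Psi$, and Lemma 4(i) gives $\|\Psi\|=\Theta(\psi_0)$. This proves Assumption 2.

The process $W_t$ is serially uncorrelated with variances at most one, so (4) holds at order two. Higher cumulants come only from the variables $\chi_{lt}=\sqrt{\sigma_{lt}}\,\eta_{lt}$. For finitely supported $(\theta_{lt})$,

$$\log E\exp\Big(\sum\theta_{lt}\chi_{lt}\Big)=\log E\exp\Big(\frac12\sum\theta_{lt}^2\sigma_{lt}\Big).$$

Hence the odd cumulants of the $\chi_{lt}$ vanish. A cumulant of order $2j$ is a sum, over the pairings of its arguments that match identical indices $(l,t)$, of the corresponding cumulant of order $j$ of the volatilities. The entries of the $u_l$ are at most $n_0^{-1/2}$ in absolute value. So the sum (4) at order $2j$ is at most $(2j-1)!!\,n_0^{-j}$ times the sum in Lemma 4(ii). This proves Assumption 3.

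Finally, let $\mathcal G$ be generated by $(X,y)$ and all the volatilities. Then $\|E(\xi_{T+h}\xi_{T+h}'\mid\mathcal G)\|\le\max_l\sigma_{l,T+h}+\psi_0+1=O_p(d\log n)$. □

These models also satisfy Assumptions 1–7 of De Mol et al. (2024). Their population regression coefficient $\beta$ is proportional to $u_J$, so it lies in the first cluster, and $X_t'\beta=F_{1t}+o_p(1)$. The lower bound below therefore applies equally to the forecast targets of that paper.

## 6. Comparison of compression with ridge regression

In model (15), the zero forecast has $R(0)\to1$ in probability and $e_{T+h}(0)\sim N(0,1)$. We now show that too few indices cannot improve on it.

**Proposition 6.** *Let $\hat\beta$ be any sequence of $m$-index estimators, and let $Z\sim N(0,1)$.*

*(i) If $\delta<\tau<\tau_k$ and $m=o(m_*)$, there is a sequence of models $\mathcal M_J$ along which*

$$R(\hat\beta)\ge1-o_p(1),\qquad\limsup_nP\big(|e_{T+h}(\hat\beta)|\le x\big)\le P(|Z|\le x)\quad\text{for all }x>0. \tag{16}$$

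*(ii) If $\tau=\tau_k$ and $m$ is fixed, there is a sequence of models $\mathcal M_J$ along which $\hat\beta$ is consistent neither in sample nor at the forecast origin.*

**Proof.** Draw $J$ uniformly from $\{1,\dots,p\}$ and consider only the dates $1,\dots,L$.

*Step 1: the true factor is exchangeable with the spurious ones.* By Lemma 4(iii), the volatilities can be generated as follows. Mark each $l\ne J$ independently with probability $q$. For a marked $l$, set $\sigma_{lt}=d+\tilde\sigma_{lt}$ with $(\tilde\sigma_{lt})_t\sim\tilde{\mathbb P}_U$. For an unmarked $l$, use the normalized remainder of $\mathbb P_U$. Let $\mathcal A$ consist of $J$ and the marked indices, and put $N=|\mathcal A|$. Then $N-1$ is binomial with parameters $p-1$ and $q$.

Without changing the joint law of the predictors, the factors and the target, we may write the term of $X_t$ associated with each $l\in\mathcal A$ as

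$$u_l\big(\sqrt d\,f_{lt}+\sqrt{\tilde\sigma_{lt}}\,\eta_{lt}\big).$$

Here the $f_{lt}$ are independent standard normal variables, $f_{Jt}=F_{1t}$ and $\tilde\sigma_{Jt}=\sigma_{Jt}$. This representation treats all elements of $\mathcal A$ alike. For a set $A_0$ and $l\in A_0$,

$$P(J=l,\ \mathcal A=A_0)=p^{-1}q^{|A_0|-1}(1-q)^{p-|A_0|},$$

which does not depend on $l$.

Let $\Phi$ be the $T\times N$ matrix with columns $f_l=(f_{lt})_{t\le T}$, $l\in\mathcal A$. Let $\mathcal H$ be generated by $\mathcal A$, $\Phi$, $X$ and the randomization of the estimator. We have shown that $J$ is uniform on $\mathcal A$ given $\mathcal H$. The index matrix $A$ is $\mathcal H$-measurable.

*Step 2: bounds on the errors.* Let $\Pi_1$ be the orthogonal projection of $\mathbb R^T$ on the range of $XA$. Let $\Pi_2$ be the orthogonal projection of $\mathbb R^{\mathcal A}$ on $\{(u_l'A\theta)_{l\in\mathcal A}:\theta\in\mathbb R^m\}$. Both are $\mathcal H$-measurable and have rank at most $m$. Put

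$$\kappa=\frac{\|\Pi_1f_J\|^2}T+(\Pi_2)_{JJ}.$$

Since $X\hat\beta$ lies in the range of $\Pi_1$,

$$R(\hat\beta)\ge\|f_J\|^2/T-\kappa=1-\kappa+o_p(1). \tag{17}$$

Now condition on $J$, $\mathcal H$, $y$ and all the volatilities. The error $e_{T+h}(\hat\beta)$ is then centered Gaussian. Keeping only the contributions of the $f_{l,T+h}$, its conditional variance is at least

$$\sum_{l\in\mathcal A}\big(\sqrt d\,u_l'\hat\beta-1\{l=J\}\big)^2\ge1-(\Pi_2)_{JJ}\ge1-\kappa. \tag{18}$$

*Step 3: averaging over $J$.* By Step 1,

$$E(\kappa\mid\mathcal H)=\frac1N\Big(\frac{\|\Pi_1\Phi\|_2^2}T+\operatorname{tr}\Pi_2\Big)\le\frac mN\Big(\frac{\|\Phi\|^2}T+1\Big).$$

A standard Gaussian $T\times N$ matrix has norm exceeding $\sqrt T+\sqrt N+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Here $N=O_p(m_*)$, and $m_*/T\to0$ by (1). So, with probability tending to one,

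$$E(\kappa\mid\mathcal H)\le3m/N. \tag{19}$$

In case (i), $pq\to\infty$, so that $N/(pq)\to1$ and $m/N\to0$ in probability. Hence $E\min(\kappa,1)\to0$. For each $n$, choose a value of $J$ given which this expectation is at most its average. Along these models $\kappa=o_p(1)$, and (17) and (18) give (16).

In case (ii), $p\to\infty$ and $pq=\Theta(1)$, so $P(N\ge12m)$ is bounded away from zero. By (19) and Markov's inequality, so is $P(\kappa\le1/2)$. The same is true given a suitable value of $J$, and (17) and (18) then exclude consistency. □

The in-sample part of the proof uses only that the range of $\Pi_1$ is determined by $X$. It therefore also covers linear regressions on $m$ arbitrary nonlinear features of the panel.

The construction shows as well that (7) is sharp in this range. Indeed, $\operatorname{tr}|\Delta|^k\ge\sum_l|u_l'\Delta u_l|^k$, and $u_l'\Delta u_l$ has conditional mean at least $d-O(\psi_0)$ when $l$ is marked. Hence $E\operatorname{tr}|\Delta|^k$ is of order $m_*d^k$.

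Combining the upper and lower bounds gives the two main results. In both, "the class" means all sequences of models satisfying Assumptions 1–3 with the given $r,h,k,\delta,\alpha,\tau$.

**Theorem 1.** *PC regression with $r$ components is consistent throughout the class if and only if $\tau>\tau_k$. This is true both for consistency in sample and for consistency at the forecast origin. If $\tau\le\tau_k$, no estimator with a fixed number of indices is consistent throughout the class in either sense.*

**Proof.** Combine Propositions 4, 5 and 6, noting that $m_*\to\infty$ when $\tau<\tau_k$. □

**Theorem 2.** *Let $\delta<\tau<\tau_k$, so that $m_*=\Theta(n^\mu)$ with*

$$\mu=2\delta-\tau-(k-2)\big(\min(\alpha,\tau)-\delta\big)>0.$$

*(i) Ridge regression with $n/T\ll\lambda\ll d$ is consistent in sample throughout the class.*

*(ii) PC regression with eigenvalue threshold $d/2$ is consistent in sample throughout the class, and it retains $O(n^\mu)$ components in expectation.*

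*(iii) For every estimator with $o(n^\mu)$ indices, the class contains a sequence of ergodic models along which (16) holds. Along the same sequence, ridge regression with $\lambda=d\rho^{1/3}$ is consistent both in sample and at the forecast origin.*

**Proof.** Parts (i) and (ii) follow from Proposition 2 and Lemma 2. Part (iii) follows from Propositions 2, 3, 5 and 6. □

De Mol et al. (2024) suggest that ridge may have an advantage over PC because it does not require the number of factors. Theorem 2 shows that below $\tau_k$ knowing this number does not help. The lower bound allows the forecaster to know $r$, all the population eigenvalues and the entire design of (15), except for the label $J$. The predictors reduce the candidates for $J$ to about $m_*$, and only the target can decide among them.

## 7. Conclusions

For stationary factor models with entrywise summable cumulants up to order $2k$, compression to a fixed number of indices is guaranteed to be consistent exactly when $\tau>\tau_k$. For $\delta<\tau<\tau_k$, shrinkage remains consistent in sample, while the worst-case number of indices needed is of order $m_*$. Principal components attain this order, so no other way of choosing indices from the predictors alone is more economical in the worst case. No finite number of cumulant conditions closes the interval between the two thresholds.

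These results concern consistency and the number of indices; we do not claim that the convergence rates of Section 4 are optimal. For $\tau\le\tau_k$, the guarantees that hold over the whole class are in sample. We have proved consistency of ridge at the forecast origin only under the conditional variance bound of Proposition 3, and we leave open whether that bound can be dropped.
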